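\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\alg}{\textsc{DOTS}}
\newcommand{\calS}{\mathcal S}
\newcommand{\calSc}{\mathcal S^{\texttt C}}
\newcommand{\Sc}{S^{\texttt C}}
\newcommand{\Dc}{D^{\texttt C}}
\newcommand{\Gc}{\Gamma^{\texttt C}}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathbb V}
\newcommand{\Err}{\mathcal E}
\newcommand{\Breg}{\mathcal D}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\QoM}{\operatorname{QoM}}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}

\title{Exploration-Exploitation with Near Optimal Burn-In\\
in Non-Communicating Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
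\maketitle

\begin{abstract}
An agent that learns in an average-reward Markov decision process (MDP) seldom knows which states it can reach, or how much one state can be worth compared to another. Let $\Sc$ be the number of reachable states among the $S$ declared ones, $A$ the number of actions and $H$ the span of the optimal bias on the reachable states. We introduce \alg{}, an algorithm that is given none of $\Sc$, $H$ and the horizon $T$, and we prove that its regret is at most $\tO(\sqrt{(H+1)\Sc AT})+2H^2\Sc A$. This improves both terms of the bound of Fruit, Pirotta and Lazaric for TUCRL. The best previous guarantee with a minimax leading term, due to Zamir, Zurek and Chen, has an additive term $H^2S^3A$, against a lower bound of order $H^2SA$. Our result closes this gap. When a bound $c\ge\max\{1,H\}$ is available, we obtain a variance-dependent bound with additive term $c\Sc A$ instead of $cS^2A$, and hence the minimax rate $\tO(\sqrt{c\Sc AT})$ for every $T\ge1$. \alg{} is model-free: it stores $\tO(\Sc A)$ numbers and performs $\tO(A)$ operations per step.
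\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent that is never reset pays for all of its exploration along a single trajectory. The regret of Jaksch et al.~\cite{jaksch} measures this price by comparing the reward collected in $T$ steps with $T$ times the optimal average reward. In communicating MDPs with $S$ states, $A$ actions and diameter $D$, the worst-case regret is at least of order $\sqrt{DSAT}$. Upper bounds usually consist of a term in $\sqrt T$ and of an additive \emph{burn-in} term. When the state space is large, the burn-in dominates for a very long time.

\textbf{Non-communicating MDPs.}
A single unreachable state makes $D$ infinite. REGAL.C~\cite{regal} and SCAL~\cite{scal} replace $D$ by a bound on the span $H$ of the optimal bias, which must be supplied by the user. Fruit et al.~\cite{tucrl} removed this requirement. If the agent starts in a closed communicating set with $\Sc$ states, diameter $\Dc\ge H$ and at most $\Gc$ successors per state-action pair, their algorithm TUCRL has regret $\tO(\Dc\sqrt{\Gc\Sc AT}+(\Dc)^2S^3A)$. The leading term was later brought down to $\sqrt{HSAT}$, first by an intractable algorithm that knows $H$~\cite{ebf} and then by a tractable one that does not~\cite{pmevi}. The strongest guarantees we know of are those of FOCUS, by Zamir et al.~\cite{focus}. Its additive term is $HS^2A$ in the worst case when $H$ is known, and $H^2S^3A$ when it is not. The same paper shows that order $H^2SA$ is unavoidable in the second case. Thus the factor $S^3$ in the bound of TUCRL has persisted, and the lower bound only accounts for a factor $S$.

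\textbf{The extra powers of $S$.}
Model-based algorithms compute their value function from the same samples as their transition estimates. Their analyses therefore control the estimation error in all directions at once, which costs a factor equal to the number of successors. In episodic problems with stage-dependent transitions, Zhang et al.~\cite{settling} avoid this factor through the independence between stages, which has no counterpart here. Model-free algorithms can avoid it by evaluating each value function on fresh samples. However, their known regret bounds in weakly-communicating MDPs, $\tO(H(SA)^{1/3}T^{2/3})$~\cite{wei} and $\tO(HS^5A^2\sqrt T)$~\cite{ucbavg}, are far from minimax and assume that $H$ is known.

\begin{table}[t]
\centering\small
\begin{tabular}{llcc}
\toprule
Algorithm & Regret (up to logarithms) & Needs $H$ & Model-free\\
\midrule
TUCRL~\cite{tucrl} & $\Dc\sqrt{\Gc\Sc AT}+(\Dc)^2S^3A$ & no & no\\
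PMEVI-DT~\cite{pmevi}, for $T\ge H^5$ & $\sqrt{HSAT}+HS^{5/2}A^{3/2}T^{9/20}$ & no & no\\
FOCUS~\cite{focus} & $\sqrt{HSAT}+H^2S^3A$ & no & no\\
\alg{} (Thm.~\ref{thm:main}) & $\sqrt{H\Sc AT}+H^2\Sc A$ & no & yes\\
\midrule
FOCUS~\cite{focus} & $\sqrt{HSAT}+HS^2A$ & yes & no\\
\alg{} (Thm.~\ref{thm:known}) & $\sqrt{H\Sc AT}$ & yes & yes\\
\bottomrule
\end{tabular}
\caption{Worst-case regret bounds for rewards in $[0,1]$ and $H\ge1$.}
\label{tab:comparison}
\end{table}

In this paper we remove the extra powers of $S$, with and without prior knowledge (Table~\ref{tab:comparison}). Our algorithm \alg{} (Sec.~\ref{sec:algorithm}) has a regret that does not depend on the number of unreachable states, even logarithmically. It allows a transient initial state, a case left open in~\cite{tucrl}. To our knowledge it is also the first model-free algorithm with minimax regret in weakly-communicating MDPs. All optimality claims are up to logarithmic factors, and ours have large exponents. Sec.~\ref{sec:dilemma} compares the results with the lower bounds.

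\textbf{Related techniques.}
\alg{} writes a monotone sequence of value functions as a sum of differences between dyadic snapshots. Chen et al.~\cite{dyadic} use this decomposition with a generative model, extending the reference functions of~\cite{sidford,advantage}, and they use Bellman inequalities to bound the variance of the differences. They keep each difference uniformly small by slowing down the updates, and they choose how many samples it receives. Online, the trajectory decides both which values change and which pairs are sampled. Our main technical contribution is a variance bound that copes with this (Lem.~\ref{lem:energy} and~\ref{lem:weights}). We also borrow the quantile-of-means estimator of Cassel and Rosenberg~\cite{qom}, the one-state greedy update of real-time dynamic programming~\cite{rtdp}, a guess of the span that grows with the horizon~\cite{pmevi,focus}, and the idea of bounding the variance of the value error by the total estimation error~\cite{mvp,focus}. Our search for the optimal gain uses one-sided feedback, in the spirit of posted pricing~\cite{pricing}.

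\section{Preliminaries}\label{sec:preliminaries}

The MDP has a finite state space $\calS$ and at most $A$ actions per state. Action $a$ in state $s$ yields a reward in $[0,1]$, with mean $r(s,a)$ and variance $\sigma^2(s,a)$, and a next state with law $p_{s,a}$. We write $p_{s,a}f=\sum_{s'}p_{s,a}(s')f(s')$. Let $\calSc$ be the set of states that some policy reaches with positive probability from the initial state $s_1$, including $s_1$, and let $\Sc=|\calSc|$. The agent never leaves $\calSc$, so in the analysis all functions are restricted to this set.

\begin{assumption}\label{asm:bellman}
There exist $g^*\in[0,1]$ and $h^*:\calSc\to\mathbb R$ such that
\[
g^*+h^*(s)=\max_a\{r(s,a)+p_{s,a}h^*\}\qquad\text{for all }s\in\calSc.
\]
\end{assumption}

Then $g^*$ is the optimal gain from $s_1$. We normalise $\min h^*=0$ and set $H=\max h^*$.

\textbf{Learning problem.}
At time $t$ the agent observes $s_t$ and the actions available there, plays $a_t$, and receives $r_t$ and $s_{t+1}$. It knows nothing else about the MDP. Its regret is $\Delta(T)=Tg^*-\sum_{t=1}^Tr_t$. Let $\F_t$ be generated by the history up to and including $(s_t,a_t)$. We abbreviate $p_t=p_{s_t,a_t}$ and $\bar r_t=r(s_t,a_t)$, and $\Var_t(f)$ denotes the variance of $f$ under $p_t$. The Bellman gap and the cumulative variance are
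\[
\gamma_t=g^*+h^*(s_t)-\bar r_t-p_th^*\ge0,\qquad
\V_T=\sum_{t=1}^T\big(\sigma^2(s_t,a_t)+\Var_t(h^*)\big).
\]
We denote by $S_t\le\Sc$ the number of distinct states among $s_1,\dots,s_t$, and $x^+=\max\{x,0\}$. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants only, while $\tO(\cdot)$ also hides logarithmic factors.

\textbf{Multi-chain MDPs.}
Asm.~\ref{asm:bellman} places no condition on the states outside $\calSc$. It holds whenever the MDP restricted to $\calSc$ is weakly communicating~\cite[Ch.~8--9]{puterman}, even if $s_1$ is transient. In the setting of~\cite{tucrl} this restriction is communicating, and then $H\le\Dc$~\cite{regal}.

\section{Dyadic Optimism with Target Search (\alg{})}\label{sec:algorithm}

\alg{} (Fig.~\ref{fig:algorithm}) divides time into \emph{phases}, and phases into \emph{episodes}. A phase fixes a guess $c$ of the span. An episode fixes a target gain $g$ and tries either to earn $g$ per step or to show that $g$ is too high. No samples are shared between episodes.

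At time $t$, let $L=\lfloor\log_2t\rfloor+1$ and let $\bar S$ be the smallest power of two that is at least $S_t$. A phase is a maximal time interval on which $(L,\bar S)$ is constant, so it lasts at most $2^{L-1}$ steps. Its parameters are
\begin{equation}\label{eq:parameters}
c=\max\Big\{1,\sqrt{2^L/(\bar SA)}\Big\},\qquad
\ell=\ln(3\cdot16^L/\delta),\qquad
\omega(y)=2^{-y^+/c}.
\end{equation}
Expectations are estimated from below by a quantile of means~\cite{qom}. Let $b=\lceil6\ell\rceil$ and $K=26b$. Given a possibly empty list of nonnegative numbers, deal them cyclically into $K$ groups and divide the sum of each group by its size plus one. The estimate $\QoM$ is the $b$-th smallest of these $K$ values.

\emph{Within an episode we number the steps $t=1,2,\dots$ from its beginning.} The episode maintains functions $0=u_0\le u_1\le\cdots$ on the states. One may think of $u_t(s)$ as an optimistic estimate of how far the agent will fall behind the target when it starts from $s$, so that $-u_t$ plays the role of a bias. A state keeps the value $0$ and enters no computation until it is observed.

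We want to estimate $p_{s,a}u_{t-1}$ while evaluating each function only on samples drawn after it was computed. For $0\le j\le L$, the \emph{blocks of level $j$} are the sets $\{k2^j+1,\dots,(k+1)2^j\}$ with $0\le k<2^{L-j}$. Let $J_j(t)$ be the one that contains $t$. The snapshot taken just before this block, and the difference between consecutive snapshots, are
\[
v_t^j=u_{2^j\lfloor(t-1)/2^j\rfloor}\quad(j\le L),\qquad
d_t^j=v_t^j-v_t^{j+1}\ge0\quad(j<L).
\]
In particular $v_t^0=u_{t-1}$ and $v_t^L=0$. We discard the snapshots that are out of date at the current state:
\begin{equation}\label{eq:decomposition}
j_t=\max\{j\le L:\ u_{t-1}(s_t)-v_t^j(s_t)\le c\},\qquad
u_{t-1}=v_t^{j_t}+\sum_{j<j_t}d_t^j.
\end{equation}
For a nonnegative function $F$ of the reward and the next state, let
\[
\widehat E^j_{t,a}[F]=\QoM\big(F(r_l,s_{l+1}):\ l\in J_j(t),\ l<t,\ (s_l,a_l)=(s_t,a)\big),
\]
with the samples in chronological order. The estimate of $g-r(s_t,a)+p_{s_t,a}u_{t-1}$ is
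\begin{equation}\label{eq:index}
q_t(a)=g-1+\widehat E^L_{t,a}[1-r]+\widehat E^{j_t}_{t,a}[v_t^{j_t}]
+\sum_{j<j_t}\widehat E^j_{t,a}[d_t^j].
\end{equation}
The agent plays an action $a_t$ that minimises $q_t(a)$. With $q_t=q_t(a_t)$, it sets
\begin{equation}\label{eq:update}
u_t(s_t)=\max\{u_{t-1}(s_t),\ q_t+\omega(q_t)\},\qquad
u_t(s)=u_{t-1}(s)\quad\text{for }s\ne s_t.
\end{equation}
The term $\omega$ pushes the values away from $0$ and becomes negligible above $Lc$. A value that climbs past $(L+2)c$ indicates that the target is too high.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}\small
\textbf{Input:} confidence $\delta\in(0,1)$.

\textbf{At the start of each phase}, abandon the current episode, set $c,\ell,\omega$ by~\eqref{eq:parameters}, and set $\bar g=1$, $n=1$, $B=1$, $k=0$.

\textbf{Repeat} the following episode until the phase ends.
\begin{enumerate}[leftmargin=6mm,itemsep=1pt,topsep=2pt]
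\item Set the target $g=\max\{-1,\bar g-B/n\}$ and $u_0=0$.
\item \textbf{For} $t=1,\dots,n$:
\begin{enumerate}[itemsep=0pt,topsep=0pt]
\item Compute $q_t(\cdot)$ by~\eqref{eq:index}, a minimiser $a_t$, and $u_t$ by~\eqref{eq:update}.
\item Play $a_t$ and observe $r_t$ and $s_{t+1}$.
\item If $u_t(s_t)>(L+2)c$, \emph{reject} the target and leave the loop.
\end{enumerate}
\item If the target was rejected, set $\bar g\leftarrow g$ and $k\leftarrow k+1$; if now $k\ge3$, set $B\leftarrow2B$.
\item If the target was not rejected, set $n\leftarrow2n$ and $k\leftarrow0$.
\end{enumerate}
\end{minipage}}
\caption{The \alg{} algorithm.}
\label{fig:algorithm}
\end{figure}

\subsection{Analysis of \alg{}}\label{sec:analysis}

Let $\ell_T=\ln(2T/\delta)$. Our main result is the following.

\begin{theorem}\label{thm:main}
Under Asm.~\ref{asm:bellman}, with probability at least $1-\delta$, the regret of \alg{} satisfies for all $T\ge1$
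\[
\Delta(T)\le O\Big(\ell_T^4\sqrt{S_TA\V_T}+\ell_T^{12}\sqrt{S_TAT}\Big)+2H^2S_TA,
\]
and $\V_T\lesssim(H+1)T+H^2\ell_T$. In particular,
\[
\Delta(T)\le\tO\Big(\sqrt{(H+1)\Sc AT}\Big)+2H^2\Sc A.
\]
\end{theorem}

Compared with~\cite[Thm.~1]{tucrl}, and ignoring logarithms, the first term gains a factor of at least $\sqrt{\Dc\Gc}$ and the second a factor of at least $S^2$. The term $2H^2S_TA$ pays for the phases in which the guess $c$ is too small. It disappears when a valid guess is supplied.

\begin{theorem}\label{thm:known}
Under Asm.~\ref{asm:bellman}, run \alg{} with the same value $c\ge\max\{1,H\}$ in every phase. With probability at least $1-\delta$, for all $T\ge1$,
\[
\Delta(T)\le O\Big(\ell_T^4\sqrt{S_TA\V_T}+\ell_T^{12}\,cS_TA\Big)
\qquad\text{and}\qquad
\Delta(T)\le\tO\big(\sqrt{c\Sc AT}\big).
\]
\end{theorem}

The corresponding bound of~\cite{focus} has the same form, with the variance of a discounted optimal value function in place of $\V_T$. Its additive term is $\Gamma cSA$, where $\Gamma\le S$ is the largest number of successors.

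We outline the argument here and give the complete proof in App.~\ref{app:regret}. Fix $T$ and a phase with $c\ge H$, cut at time $T$. Let $N$ be the number of distinct state-action pairs played in this phase. The three lemmas below hold on a single event of probability at least $1-\delta$, defined in App.~\ref{app:event}.

\textbf{Optimism.}
Every estimate in~\eqref{eq:index} lies below its mean. If the target is attainable, an induction then keeps $u_t$ below $(L+1)c+H-h^*$, and the target is never rejected (App.~\ref{app:bellman}).

\begin{lemma}\label{lem:optimism}
Every target $g$ rejected during the phase satisfies $g>g^*-2^{-L}$.
\end{lemma}

\textbf{Per-episode regret.}
The regret with respect to the target is governed by the total error $\Err$ of the estimates $q_t$. The difficult part of $\Err$ comes from the differences $d_t^j$, since short blocks contain few samples. We bound it in two steps, described here for $g\ge g^*$ and without logarithms.

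First, an old snapshot satisfies a Bellman inequality for all actions, and $u_{t-1}$ satisfies the opposite inequality for the action played, up to the estimation error. Hence $u_{t-1}-v_t^j$ is almost a nonnegative supermartingale along the trajectory. An entropy potential shows that the one-step squared fluctuations of its \emph{square root} sum to at most $\Err+cN$ (Lem.~\ref{lem:energy}).

Second, a deterministic argument on the dyadic tree bounds $\Var_t(d_t^j)$ by these fluctuations times a weight that depends only on the pair and the block. For each pair, the weights of \emph{all} blocks sum to at most $c$ (Lem.~\ref{lem:weights}). The Cauchy--Schwarz inequality gives $\Err\le\tO(\sqrt{N\V_T}+\sqrt{cN(\Err+cN)})$. Neither the number of blocks nor the number of successors appears. Solving for $\Err$ leads to the next lemma (App.~\ref{app:error}).

\begin{lemma}\label{lem:episode}
There is a universal constant $C\ge1$ such that, with $R=C(\ell^2\sqrt{N\V_T}+\ell^{10}cN)$, every episode of the phase, with target $g$ and length $\tau$, satisfies
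\[
\sum_{t=1}^\tau\gamma_t+(g-g^*)^+\tau\le C(g^*-g)^+\tau+R.
\]
\end{lemma}

\textbf{Number of episodes.}
By Lem.~\ref{lem:episode}, a target that survives $n$ steps exceeds $g^*$ by at most $R/n$. Together with Lem.~\ref{lem:optimism}, this locates $g^*$. The learner does not know $R$, but the budget $B$ stops doubling once it reaches that order (App.~\ref{app:episodes}).

\begin{lemma}\label{lem:search}
The phase has at most $4(L+1)$ episodes, and each satisfies $(g^*-g)^+\tau\le4R+3$.
\end{lemma}

Both theorems follow by summing over the episodes and the $O(\ell_T)$ phases (App.~\ref{app:completion}).

\section{Exploration-exploitation dilemma with unknown span}\label{sec:dilemma}

We now compare our bounds with known limits. None of the results quoted in this section is used in the proofs.

Jaksch et al.~\cite[Thm.~5]{jaksch} show that for $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$, every algorithm has expected regret at least $0.015\sqrt{DSAT}$ on some MDP with $S$ states, $A$ actions and diameter $D$. Such an MDP has $H\le D$. So Thm.~\ref{thm:known} with $c=D$ is tight up to logarithms on the whole range $T\ge DSA$, whereas the worst-case bound of FOCUS is tight only for $T$ of order $DS^3A$ or more.

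Without prior knowledge, the learner must keep looking for rare transitions to valuable states. Zamir et al.~\cite[Thm.~3.8]{focus} show that this forces a burn-in of order $H^2SA$ on any algorithm with a minimax leading term. This is the additive term of Thm.~\ref{thm:main}. If $T$ and $S$ are known, as they are for FOCUS, one may also fix $c=\max\{1,\sqrt{T/(SA)}\}$. Thm.~\ref{thm:known} and the bound on $\V_T$ then give regret $\tO(\sqrt{(H+1)SAT})$ as soon as $T\ge H^2SA$, compared with $T\ge H^2S^3A$ for FOCUS.

Our final inequality~\eqref{eq:general} holds for any rule that chooses $c\ge1$ at the start of each phase, so other compromises are possible. With $c=L$, for example, it gives
\[
\Delta(T)\le2^H+\tO\big(\sqrt{\Sc A\V_T}+\Sc A\big).
\]
The regret is then polylogarithmic in $T$ in deterministic MDPs, but the burn-in is exponential in $H$. This agrees with Fruit et al.~\cite[Lem.~3]{tucrl}, who show on a two-state family that polylogarithmic regret on its deterministic member rules out a polynomial burn-in on the others.

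\section{Conclusion}

We showed that the minimax regret in non-communicating MDPs can be attained without prior knowledge, after a burn-in that is linear in the number of reachable state-action pairs. With a bound on the span, no burn-in is needed. Our contribution is theoretical: we did not optimise constants or logarithms, and we report no experiments. We leave three questions open: \textbf{1)} how far the logarithmic factors can be reduced, \textbf{2)} whether model-based algorithms such as FOCUS enjoy the same burn-in, and \textbf{3)} whether it can be combined with the problem-dependent logarithmic regret that TUCRL achieves in communicating MDPs.

\appendix

\section{Algorithmic Details}\label{app:details}

\subsection{The estimator}

The next guarantee is that of~\cite{qom}, with different constants. We include a proof because it matters that the range of the samples does not appear. We use Feige's inequality~\cite[Thm.~1]{feige}: if $X_1,\dots,X_n$ are independent, nonnegative and have mean $1$, then $\mathbb P(\sum_iX_i<n+1)\ge1/13$.

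\begin{lemma}\label{lem:qom}
Let $X_1,\dots,X_m$ be i.i.d.\ and nonnegative, with mean $\mu$ and variance $\sigma^2$. With probability at least $1-2e^{-\ell}$, and surely if $m=0$,
\begin{equation}\label{eq:qom}
0\le\mu-\QoM(X_1,\dots,X_m)\le8\sqrt{\frac{K\sigma^2}{m+1}}+\frac{K\mu}{m+1}.
\end{equation}
\end{lemma}

\begin{proof}
If $m=0$ or $\mu=0$, the estimate is $0$ and~\eqref{eq:qom} holds. Otherwise, consider a group of size $n$ and its value $Y$. We have $n+1\ge(m+1)/K$, $\mathbb EY=\mu-\mu/(n+1)$ and $\Var Y\le\sigma^2/(n+1)$. The values of the $K$ groups are independent.

By Feige's inequality, $\mathbb P(Y\le\mu)\ge1/13$. The number of groups with $Y\le\mu$ thus has mean at least $2b$. By the Chernoff bound it is at least $b$ except with probability $e^{-b/4}$. This gives the left inequality.

By Chebyshev's inequality, $\mu-Y$ exceeds the right-hand side of~\eqref{eq:qom} with probability at most $1/64$. The number of such groups has mean at most $b/2$. By the Chernoff bound it is less than $b$ except with probability $e^{-b/6}$. This gives the right inequality.
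\end{proof}

\subsection{Time and memory}

For each visited pair and each level $j$, it suffices to store a counter and the $K$ group sums of each of $v_t^j$, $d_t^j$ and $1-r$. They are tagged with the episode and the block, and read as zero when the tag is out of date. Values and snapshots are handled in the same way. The first time $u(s)$ is updated within a block, its previous value is saved with the tag of that block; if there has been no such update, the snapshot equals the current value. Up to time $T$, \alg{} therefore stores $O(S_TA\ell_T^2)$ numbers and performs $O(A\ell_T^2)$ operations per step.

\section{A Potential Inequality}\label{app:potential}

We use the following form of Freedman's inequality~\cite{freedman}. Let $\theta>0$, and let $X_t$ be bounded and $\F_{t+1}$-measurable with $\mathbb E[X_t\mid\F_t]=0$ and $\theta X_t\le1$. With probability at least $1-e^{-\ell}$,
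\begin{equation}\label{eq:freedman}
\sum_{t\le n}X_t\le\theta\sum_{t\le n}\mathbb E[X_t^2\mid\F_t]+\ell/\theta
\qquad\text{for all }n.
\end{equation}
This follows from $e^x\le1+x+x^2$ for $x\le1$ and the maximal inequality for nonnegative supermartingales.

\begin{lemma}\label{lem:potential}
Let $\phi$ be concave and continuously differentiable on an interval $\mathcal Y$, with $0\le\phi'\le\Lambda$. Let $\Breg(y,x)=\phi(x)+\phi'(x)(y-x)-\phi(y)\ge0$, and suppose that for some $\kappa>0$
\begin{equation}\label{eq:kappa}
|\phi(y)-\phi(x)|\le\kappa
\quad\text{and}\quad
(\phi(y)-\phi(x))^2\le\kappa\Breg(y,x)
\qquad\text{for all }x,y\in\mathcal Y.
\end{equation}
Let $f_t:\calSc\to\mathcal Y$ be $\F_t$-measurable, let $\beta_t=\sum_{s'}p_t(s')\Breg(f_t(s'),f_t(s_t))$, and let $\ell\ge1$. With probability at least $1-e^{-\ell}$, for all $n$,
\[
\frac12\sum_{t\le n}\beta_t\le
\sum_{t\le n}\phi'(f_t(s_t))\big(p_tf_t-f_t(s_t)\big)
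+\Lambda\sum_{t<n}\max_s\big(f_{t+1}(s)-f_t(s)\big)^++3\kappa\ell.
\]
\end{lemma}

\begin{proof}
Let $X_t=\phi(f_t(s_{t+1}))-p_t(\phi\circ f_t)$. By the definition of $\Breg$,
\[
\beta_t=\phi'(f_t(s_t))\big(p_tf_t-f_t(s_t)\big)
+\big[\phi(f_t(s_t))-\phi(f_t(s_{t+1}))\big]+X_t.
\]
The terms in square brackets sum to
\[
\phi(f_1(s_1))-\phi(f_n(s_{n+1}))
+\sum_{t<n}\big[\phi(f_{t+1}(s_{t+1}))-\phi(f_t(s_{t+1}))\big],
\]
which is at most $\kappa+\Lambda\sum_{t<n}\max_s(f_{t+1}(s)-f_t(s))^+$. By~\eqref{eq:kappa}, $|X_t|\le\kappa$. A variance is at most the second moment about any point, here $\phi(f_t(s_t))$, so~\eqref{eq:kappa} also gives $\mathbb E[X_t^2\mid\F_t]\le\kappa\beta_t$. Now~\eqref{eq:freedman} with $\theta=1/(2\kappa)$ yields $\sum_{t\le n}X_t\le\frac12\sum_{t\le n}\beta_t+2\kappa\ell$.
\end{proof}

We apply the lemma with two potentials.

\textbf{Quadratic potential on $[0,U]$.}
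Let $\phi(y)=2y-y^2/(2U)$. Then $1\le\phi'\le2$ and $\Breg(y,x)=(y-x)^2/(2U)$. Condition~\eqref{eq:kappa} holds with $\kappa=8U$, and $\beta_t\ge\Var_t(f_t)/(2U)$.

\textbf{Entropy potential on $[\epsilon,\infty)$, with $\epsilon=c2^{-L}$.}
Let $\phi'(y)=(\ln(8c/y))^+$, so that $\phi'\le(L+3)\ln2\le\ell$. Write $\bar x=\min\{x,8c\}$ and $\bar y=\min\{y,8c\}$. Since $\phi$ is constant above $8c$,
\[
\Breg(y,x)=\bar y\ln(\bar y/\bar x)-\bar y+\bar x+\phi'(x)(y-\bar y)
\ge\big(\sqrt{\bar y}-\sqrt{\bar x}\big)^2+\phi'(x)(y-\bar y),
\]
where we used $\ln(\bar y/\bar x)\ge2(1-\sqrt{\bar x/\bar y})$. The range of $\phi$ has length at most $\int_0^{8c}\ln(8c/y)\,dy=8c$. The derivative of $z\mapsto\phi(z^2)$ is $4z(\ln(\sqrt{8c}/z))^+\le4\sqrt{8c}/e\le\sqrt{18c}$. Hence $(\phi(y)-\phi(x))^2\le18c(\sqrt{\bar y}-\sqrt{\bar x})^2$, and~\eqref{eq:kappa} holds with $\kappa=18c$.

If $x\le2c$, then $\phi'(x)\ge1$ and $(\sqrt y-\sqrt x)^2-(\sqrt{\bar y}-\sqrt x)^2\le y-\bar y$. Therefore
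\begin{equation}\label{eq:hellinger}
\Breg(y,x)\ge(\sqrt y-\sqrt x)^2\qquad\text{whenever }x\le2c.
\end{equation}

\section{Regret of \alg{}}\label{app:regret}

Until the last two paragraphs, we only assume that $c\ge1$ is fixed at the start of each phase as a function of the history. In a phase we set
\[
\lambda=L+4,\qquad U=\lambda c,\qquad\epsilon=c2^{-L}.
\]
Note that $L+2\le\ell$ and $4\le\lambda\le2\ell$. An episode stops as soon as a value exceeds $(L+2)c$. Hence, at each of its steps and on every trajectory,
\begin{equation}\label{eq:range}
0\le u_{t-1}\le(L+2)c
\qquad\text{and}\qquad
f_t^j:=u_{t-1}-v_t^j+\epsilon\in[\epsilon,U]\quad(0\le j\le L).
\end{equation}

\subsection{The high-probability event}\label{app:event}

For each $L\ge1$, with the corresponding $\ell$, we require the following. Here $t_0$ ranges over the global times $2^{L-1}\le t_0<2^L$.

\begin{enumerate}[label=(E\arabic*),leftmargin=10mm]
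\item \emph{Estimates.} Let $F$ be one of the $2L+2$ functions $1-r$, $v^j$ and $d^j$ in use at time $t_0$. It is $\F_{t_0}$-measurable. Conditionally on $\F_{t_0}$, the outcomes of the successive visits to $(s_{t_0},a_{t_0})$ from time $t_0$ on are i.i.d., once we complete them by independent draws if there are finitely many visits. We require~\eqref{eq:qom} for the values of $F$ on the first $m$ outcomes, for every $1\le m\le2^{L-1}$.

\item \emph{Potentials.} Suppose that an episode with $c\ge H$ starts at $t_0$. We apply Lem.~\ref{lem:potential}, conditionally on $\F_{t_0}$, to $u_{t-1}+h^*$ with the quadratic potential on $[0,U]$, and to each of the $L+1$ sequences $f_t^j$ with the entropy potential. These sequences are held fixed after the last step of the episode. We require the $L+2$ conclusions.

\item \emph{Whole trajectory.} In global time, let $\xi_t=\bar r_t-r_t+p_th^*-h^*(s_{t+1})$, so that $|\xi_t|\le H+1$. We require~\eqref{eq:freedman} for $X_t=\pm\xi_t$ and $\theta=2^{-i}/(H+1)$, $0\le i\le L$. If $H>0$, we also require the conclusion of Lem.~\ref{lem:potential} for $f_t=h^*$ with the quadratic potential on $[0,H]$.
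\end{enumerate}

The three requirements fail with probability at most $(L+1)4^Le^{-\ell}$, $(L+2)2^{L-1}e^{-\ell}$ and $(2L+3)e^{-\ell}$. Each of these is at most $8^Le^{-\ell}=\delta2^{-L}/3$. Summing over $L$, all requirements hold with probability at least $1-\delta$. We work on this event from now on, and the rest of the proof is deterministic.

Requirement (E1) covers every estimate in~\eqref{eq:index}, for every action. Indeed, suppose that an estimate of level $j$ has at least one sample, and let $t_0$ be the time of the first. The function being estimated does not change during a block of level $j$, so it was already in use at $t_0$. The samples are the outcomes of consecutive visits to the pair from $t_0$ on.

In App.~\ref{app:bellman}--\ref{app:error} we fix $T$, a phase with $c\ge H$ cut at $T$, and one of its episodes, with target $g\in[-1,1]$ and length $\tau$. Sums over $t$ run over the steps $1,\dots,\tau$ of this episode.

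\subsection{Bellman inequalities and optimism}\label{app:bellman}

Define
\[
e_t=g-\bar r_t+p_tu_{t-1}-q_t,\qquad
\iota_t=u_t(s_t)-u_{t-1}(s_t)\ge0,\qquad
\omega_t=\omega(u_{t-1}(s_t)).
\]
By~\eqref{eq:decomposition}, \eqref{eq:index} and the left inequality in~\eqref{eq:qom},
\begin{equation}\label{eq:lcb}
q_t\le q_t(a)\le g-r(s_t,a)+p_{s_t,a}u_{t-1}\qquad\text{for all }a.
\end{equation}
In particular $e_t\ge0$. Moreover $q_t+\omega(q_t)\le(L+2)c+2\le U$, so $u_\tau\le U$. At most $N$ states are updated, hence
\begin{equation}\label{eq:variation}
\sum_t\iota_t\le UN.
\end{equation}
The function $\omega$ is nonincreasing, $1$-Lipschitz and at most $1$, and $\omega(y)\le2^{x/c}\omega(y+x)$ for $x\ge0$. So the candidate value $y_t=q_t+\omega(q_t)$ satisfies $\omega(q_t)\le2\omega(y_t)$, and~\eqref{eq:lcb} gives
\begin{equation}\label{eq:candidate}
y_t\le g-r(s_t,a)+p_{s_t,a}u_{t-1}+2\omega(y_t)\qquad\text{for all }a.
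\end{equation}

\begin{lemma}\label{lem:bellman}
For all $0\le l\le\tau$, all pairs $(s,a)$ and all $1\le t\le\tau$,
\begin{align}
g-r(s,a)+p_{s,a}u_l-u_l(s)&\ge-2\omega(u_l(s)),\label{eq:sub}\\
g-\bar r_t+p_tu_{t-1}-u_{t-1}(s_t)&\le e_t+2\iota_t-\omega_t.\label{eq:super}
\end{align}
\end{lemma}

\begin{proof}
If $u_l(s)=0$, then~\eqref{eq:sub} follows from $g-r(s,a)\ge-2$ and $u_l\ge0$. Otherwise $u_l(s)=y_t$ for some $t\le l$ with $s_t=s$, and~\eqref{eq:sub} follows from~\eqref{eq:candidate} and $u_{t-1}\le u_l$.

Since $u_t(s_t)\ge q_t$, we have $\omega(q_t)\ge\omega(u_t(s_t))\ge\omega_t-\iota_t$. Thus $u_{t-1}(s_t)+\iota_t=u_t(s_t)\ge q_t+\omega_t-\iota_t$, which is~\eqref{eq:super}.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:optimism}]
Suppose that $g+2^{-L}\le g^*$. We show by induction that $u_t\le w:=(L+1)c+H-h^*$. This holds for $u_0$. For the induction step it suffices to show $y_t\le w(s_t)$, which is clear if $y_t\le(L+1)c$. Otherwise $2\omega(y_t)\le2^{-L}$. Applying~\eqref{eq:candidate} to an action $a$ that attains the maximum in Asm.~\ref{asm:bellman} at $s_t$ gives
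\[
y_t\le g^*-r(s_t,a)+p_{s_t,a}w=w(s_t).
\]
Since $H\le c$, we have $w\le(L+2)c$, so the target is not rejected.
\end{proof}

\subsection{Fluctuations along the trajectory}\label{app:energy}

Let
\[
\Err=\sum_te_t,\qquad Z=\Err+(g^*-g)^+\tau+\ell UN,
\]
and define
\[
W_t^j=\sum_{s'}p_t(s')\Big(\sqrt{f_t^j(s')}-\sqrt{f_t^j(s_t)}\Big)^2,\qquad
W_t=\epsilon+\sum_{j\le j_t}W_t^j.
\]

\begin{lemma}\label{lem:energy}
We have
\begin{align}
\sum_t(\gamma_t+\omega_t)+(g-g^*)^+\tau+\frac1U\sum_t\Var_t(u_{t-1}+h^*)&\lesssim Z,\label{eq:first}\\
\sum_tW_t&\lesssim\ell^2Z.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
Let $f_t=u_{t-1}+h^*$. Adding $p_th^*-h^*(s_t)=g^*-\bar r_t-\gamma_t$ to~\eqref{eq:super} gives
\[
p_tf_t-f_t(s_t)\le\big[e_t+2\iota_t+(g^*-g)^+\big]-\big[\gamma_t+\omega_t+(g-g^*)^+\big].
\]
Both brackets are nonnegative, the quadratic potential has $1\le\phi'\le2$, and $f_{t+1}-f_t\le\iota_t$. Therefore (E2) yields
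\[
\sum_t\Big[\gamma_t+\omega_t+(g-g^*)^++\frac{\Var_t(f_t)}{4U}\Big]
\le2\Err+2(g^*-g)^+\tau+6\sum_t\iota_t+24U\ell.
\]
With~\eqref{eq:variation}, this proves~\eqref{eq:first}.

Now fix $j$. Subtracting~\eqref{eq:sub}, written for $v_t^j$ at $(s_t,a_t)$, from~\eqref{eq:super} gives
\[
p_tf_t^j-f_t^j(s_t)\le e_t+2\iota_t+2\omega(v_t^j(s_t)).
\]
For the entropy potential, $\phi'(f_t^j(s_t))$ lies in $[0,\ell]$. It vanishes unless $u_{t-1}(s_t)-v_t^j(s_t)<8c$, and in that case $\omega(v_t^j(s_t))\le2^8\omega_t$. Since $v_t^j$ is nondecreasing in $t$, we also have $f_{t+1}^j-f_t^j\le\iota_t$. Finally, $j\le j_t$ implies $f_t^j(s_t)\le c+\epsilon\le2c$, so that $\beta_t\ge W_t^j$ by~\eqref{eq:hellinger}. At the other steps $\beta_t\ge0$. Therefore (E2) yields
\[
\frac12\sum_tW_t^j\one\{j\le j_t\}
\le\ell\sum_t(e_t+3\iota_t+2^9\omega_t)+54c\ell\lesssim\ell Z,
\]
by~\eqref{eq:variation} and~\eqref{eq:first}. Summing over $j$ and using $\epsilon\tau\le c$ proves~\eqref{eq:second}.
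\end{proof}

\subsection{Variance of the dyadic differences}\label{app:weights}

For a block $J=\{\alpha+1,\dots,\alpha'\}$, define the increment
\[
d_J=u_{\min\{\alpha',\tau-1\}}-u_{\min\{\alpha,\tau-1\}}\ge0.
\]
By~\eqref{eq:range}, for every level $j$ we have pointwise
\begin{equation}\label{eq:levelsum}
\sum_{J\text{ of level }j}d_J=u_{\tau-1}\le(L+2)c.
\end{equation}
If $J_j(t)$ is the left half of $J_{j+1}(t)$, then $d_t^j=0$. If it is the right half, then $d_t^j=d_I$, where $I$ is the left half. In this second case we say that \emph{$t$ follows $I$}.

\begin{lemma}\label{lem:weights}
Fix a pair $(s,a)$ and a level $j<L$. There are weights $\rho_I\ge0$, indexed by the blocks of level $j$, such that $\sum_I\rho_I\lesssim\ell^3U$ and
\[
\Var_t(d_t^j)\le\rho_IW_t
\]
at every step $t\le\tau$ that follows $I$ and satisfies $(s_t,a_t)=(s,a)$ and $j<j_t$.
\end{lemma}

The weights depend on the whole episode. This is harmless, because we use them only in pathwise inequalities. The idea is that unusually large values of $d_I$ accumulate in the functions $f_t^i$ of higher levels $i$, and that only a few blocks can contribute a large fraction of what has accumulated so far.

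\begin{proof}
Write $p=p_{s,a}$. For a block $J$ let $\mu_J=d_J(s)+\epsilon|J|$. If $J$ has level less than $L$, let $J^\uparrow$ be the block of the next level that contains it. By~\eqref{eq:levelsum}, the numbers $\mu_J$ sum to at most $U$ on each level. For $I$ of level $j$ and a block $J\supsetneq I$, define
\[
x_{I,J}=p\big(d_I\one\{d_I>\lambda\mu_J\}\big),\qquad
X_{I,J}=\sum_{I'\subset J,\ I'\le I}x_{I',J},
\]
where $I'\le I$ means that $I'$ has level $j$ and equals or precedes $I$. Set
\[
\rho_I=12\lambda\mu_{I^\uparrow}
+4\lambda\sum_{J\supsetneq I,\ |J|<2^L}\mu_{J^\uparrow}\frac{x_{I,J}}{\epsilon+X_{I,J}}.
\]

\emph{Sum of the weights.} For fixed $J$, the numbers $X_{I,J}$ are the partial sums of the $x_{I,J}$, and they are at most $U$. Comparison with the integral of $1/(\epsilon+x)$ gives
\[
\sum_{I\subset J}\frac{x_{I,J}}{\epsilon+X_{I,J}}\le\ln(1+U/\epsilon)=\ln(1+\lambda2^L)\lesssim\ell.
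\]
On each level the numbers $\mu_{J^\uparrow}$ sum to at most $2U$. Hence $\sum_I\rho_I\lesssim\lambda U+\lambda L\ell U\lesssim\ell^3U$.

Now let $t$ be as in the statement. Abbreviate $J_i=J_i(t)$, $\mu_i=\mu_{J_i}$ and $f^i=f_t^i$, so that $J_{j+1}=I^\uparrow$. The sequence $(\mu_i)$ is increasing, and
\[
f^i(s)\le\mu_i,\qquad d_I(s)\le\mu_{j+1},\qquad d_I\le U\le\lambda\mu_L.
\]
The first inequality holds because $t\in J_i$ and $t\le\tau$, and the last because $\mu_L\ge\epsilon2^L=c$. We bound $\Var_t(d_I)\le p\big((d_I-d_I(s))^2\big)$ by splitting the next states according to the value of $d_I$.

\emph{Small values.} Let $M=\lambda\mu_{j+1}$. On $\{d_I\le M\}$ we have $|d_I-d_I(s)|\le M$. Since $d_I=f^{j+1}-f^j$, on this set
\[
(d_I-d_I(s))^2\le2\sum_{i\in\{j,j+1\}}\min\{|f^i-f^i(s)|,M\}^2.
\]
For $0\le x\le M$ and $y\ge0$ we have
\[
\min\{|y-x|,M\}^2\le6M(\sqrt y-\sqrt x)^2.
\]
Indeed, replacing $y$ by $\min\{y,x+M\}$ preserves the left side and does not increase the right side, and then $(\sqrt y+\sqrt x)^2\le2(x+y)\le6M$. As $j+1\le j_t$, the set $\{d_I\le M\}$ contributes at most
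\[
12M(W_t^j+W_t^{j+1})\le12\lambda\mu_{I^\uparrow}W_t.
\]

\emph{Large values.} The remaining states lie in the sets $\{\lambda\mu_i<d_I\le\lambda\mu_{i+1}\}$ with $j+1\le i<L$. On such a set $d_I>d_I(s)$, so $(d_I-d_I(s))^2\le\lambda\mu_{i+1}d_I$. Its contribution is thus at most $\lambda\mu_{i+1}x_{I,J_i}$.

Suppose that $x_{I,J_i}>0$. Then $\lambda\mu_i<U$, so $f^i(s)\le\mu_i<c$ and hence $i\le j_t$. Moreover $\sum_{I'\subset J_i,\,I'\le I}d_{I'}=v_t^j-v_t^i\le f^i$. Therefore, pointwise,
\[
\sum_{I'\subset J_i,\ I'\le I}d_{I'}\one\{d_{I'}>\lambda\mu_i\}
\le f^i\one\{f^i>4f^i(s)\}
\le4\Big(\sqrt{f^i}-\sqrt{f^i(s)}\Big)^2.
\]
Taking expectations under $p$ gives $X_{I,J_i}\le4W_t^i$, and so $\epsilon+X_{I,J_i}\le4W_t$. It follows that
\[
\lambda\mu_{i+1}x_{I,J_i}\le4\lambda\mu_{i+1}\frac{x_{I,J_i}}{\epsilon+X_{I,J_i}}\,W_t,
\]
which also holds when $x_{I,J_i}=0$. Adding all contributions gives $\rho_IW_t$.
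\end{proof}

\subsection{Bounding the estimation error}\label{app:error}

\begin{proof}[Proof of Lem.~\ref{lem:episode}]
Let $m_t^j$ be the number of visits to $(s_t,a_t)$ in $J_j(t)$ up to and including step $t$. The estimates of level $j$ for the action $a_t$ use $m_t^j-1$ samples. By~\eqref{eq:qom} and $K\lesssim\ell$,
\[
\Err\lesssim\sqrt\ell\,(\Sigma_1+\Sigma_2+\Sigma_3)+\ell\,\Sigma_4,
\]
where
\begin{align*}
\Sigma_1&=\sum_t\sqrt{\frac{\sigma^2(s_t,a_t)}{m_t^L}},&
\Sigma_2&=\sum_t\sqrt{\frac{\Var_t(v_t^{j_t})}{m_t^{j_t}}},\\
\Sigma_3&=\sum_t\sum_{j<j_t}\sqrt{\frac{\Var_t(d_t^j)}{m_t^j}},&
\Sigma_4&=\sum_t\Big(\frac1{m_t^L}+\frac U{m_t^{j_t}}+\sum_{j<j_t}\frac{p_td_t^j}{m_t^j}\Big).
\end{align*}
For any pair $(s,a)$ and any block $J$ of level $j$, we have the harmonic bound
\begin{equation}\label{eq:harmonic}
\sum_{t\in J:\ (s_t,a_t)=(s,a)}\frac1{m_t^j}\le1+\ln\tau\le\ell.
\end{equation}

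\emph{Rewards.} By~\eqref{eq:harmonic}, $\sum_t1/m_t^L\le\ell N$. The Cauchy--Schwarz inequality gives $\Sigma_1\le\sqrt{\ell N\V_T}$.

\emph{Oldest snapshot.} If $s_t=s$ and $j_t=j<L$, then $d_{J_{j+1}(t)}(s)>c$. By~\eqref{eq:levelsum}, at most $L+2$ blocks of level $j+1$ have this property. So, over the visits to a given pair, $J_{j_t}(t)$ takes at most $2L(L+2)+1$ values. Then~\eqref{eq:harmonic} gives
\begin{equation}\label{eq:basecount}
\sum_t1/m_t^{j_t}\lesssim\ell^3N.
\end{equation}
Next, $v_t^{j_t}=(u_{t-1}+h^*)-h^*-f_t^{j_t}+\epsilon$. Since $(y-x)^2\le4U(\sqrt y-\sqrt x)^2$ on $[0,U]$, we have $\Var_t(f_t^{j_t})\le4UW_t$. By Lem.~\ref{lem:energy},
\[
\sum_t\Var_t(v_t^{j_t})
\le3\sum_t\big(\Var_t(u_{t-1}+h^*)+\Var_t(h^*)+4UW_t\big)
\lesssim\V_T+\ell^2UZ.
\]
The Cauchy--Schwarz inequality gives $\Sigma_2\lesssim\ell^{3/2}\sqrt{N\V_T}+\ell^{5/2}\sqrt{UNZ}$.

\emph{Differences.} Fix $j<L$. If $t$ follows a block $I$ of level $j$, let $\rho(t)$ be the weight $\rho_I$ of Lem.~\ref{lem:weights} for the pair $(s_t,a_t)$. Otherwise let $\rho(t)=0$. The steps that follow $I$ lie in one block of level $j$, so~\eqref{eq:harmonic} gives $\sum_t\rho(t)/m_t^j\lesssim\ell^4UN$. By Lem.~\ref{lem:weights} and~\eqref{eq:second},
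\[
\sum_{t:\ j<j_t}\sqrt{\frac{\Var_t(d_t^j)}{m_t^j}}
\le\sqrt{\sum_t\frac{\rho(t)}{m_t^j}}\,\sqrt{\sum_tW_t}
\lesssim\ell^3\sqrt{UNZ}.
\]
Summing over $j$ gives $\Sigma_3\lesssim\ell^4\sqrt{UNZ}$.

\emph{Remaining terms.} For each $j$, \eqref{eq:levelsum} and~\eqref{eq:harmonic} give $\sum_tp_td_t^j/m_t^j\le\ell UN$. With~\eqref{eq:basecount}, we obtain $\Sigma_4\lesssim\ell^3UN$.

Inserting the four bounds in the definition of $Z$ gives
\[
Z\lesssim(g^*-g)^+\tau+\ell^2\sqrt{N\V_T}+\ell^{9/2}\sqrt{UNZ}+\ell^4UN.
\]
For $x,y\ge0$, the inequality $Z\le x+\sqrt{yZ}$ implies $Z\le2x+y$. Since $U\le2\ell c$, we conclude that
\[
Z\lesssim(g^*-g)^+\tau+\ell^2\sqrt{N\V_T}+\ell^{10}cN.
\]
The lemma now follows from~\eqref{eq:first}.
\end{proof}

\subsection{Number of episodes}\label{app:episodes}

\begin{proof}[Proof of Lem.~\ref{lem:search}]
Let $G=\bar g-g^*+2^{-L}$. Initially $0<G\le2$, and $G$ remains positive by Lem.~\ref{lem:optimism}. The same lemma shows that a rejected target exceeds $-1$, so it equals $\bar g-B/n$. Thus a rejection decreases $nG$ by exactly the current value of $B$, and it can only occur when $B<2n$.

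Call a \emph{stage} a maximal sequence of episodes with the same $n$. A stage with $n>1$ is preceded by an episode of length $n/2\le2^{L-1}$. Hence $n\le2^L$ and there are at most $L+1$ stages. The budget is doubled only when $B<2^{L+1}$, hence at most $L+1$ times. Each stage has at most two rejections that do not double $B$, and at most one episode without rejection. This gives at most $4(L+1)$ episodes.

Consider a stage that starts with budget $B_0$. We claim that at its start
\[
nG\le2B_0+2R+1.
\]
For the first stage this is clear. Otherwise, the preceding episode lasted $n/2$ steps and had a target $g\ge\bar g-2B_0/n$. Lem.~\ref{lem:episode} gives $(g-g^*)n/2\le R$, and the claim follows because $n2^{-L}\le1$.

The first two rejections of the stage decrease $nG$ by $2B_0$. Since $nG$ stays positive, every later rejection of the stage occurs with $B<2R+1$. Only these rejections double $B$, so $B\le4R+2$ throughout the phase. Finally, $G>0$ implies that every target satisfies $g^*-g\le2^{-L}+B/n$. As $\tau\le n\le2^L$, we get $(g^*-g)^+\tau\le4R+3$.
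\end{proof}

\subsection{Completing the regret bound}\label{app:completion}

We return to global time. Up to time $T$ there are $O(\ell_T)$ phases, since $L$ and $\log_2\bar S$ are nondecreasing integers bounded by $\log_2T+1$. In each of them $2^L\le2T$ and $\ell\lesssim\ell_T$.

We first apply (E3) with the value of $L$ at time $T$. Since $p_th^*-h^*(s_t)=g^*-\bar r_t-\gamma_t\le1$, the quadratic potential gives $\sum_{t\le T}\Var_t(h^*)\le8HT+96H^2\ell$. This also holds if $H=0$. Hence
\begin{equation}\label{eq:totalvariance}
\V_T\lesssim(H+1)T+H^2\ell_T.
\end{equation}
Next, $\sum_{t\le T}\mathbb E[\xi_t^2\mid\F_t]\le2\V_T$ and $\V_T\le2^L(H+1)^2$. The grid in (E3) therefore contains a value of $\theta$ within a factor $2$ of $\min\{1/(H+1),\sqrt{\ell/\V_T}\}$. With this value,
\begin{equation}\label{eq:martingale}
\max_{n\le T}\Big|\sum_{t\le n}\xi_t\Big|\lesssim\sqrt{\ell_T\V_T}+(H+1)\ell_T.
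\end{equation}

Let $T_0$ be the last time up to $T$ that belongs to a phase with $c<H$, or $T_0=0$ if there is none. Let $\Psi$ be the largest value of $cN$ over the phases up to $T$. The first $T_0$ steps contribute at most $T_0$ to the regret. Suppose that $T_0<T$. Every phase after $T_0$ has $c\ge H$ and $N\le S_TA$. By Lem.~\ref{lem:episode} and~\ref{lem:search}, its gaps sum to $O(\ell R)$. Thus
\[
\sum_{t=T_0+1}^T\gamma_t\lesssim\ell_T^4\sqrt{S_TA\V_T}+\ell_T^{12}\Psi.
\]
We sum the identity $g^*-r_t=\gamma_t+\xi_t+h^*(s_{t+1})-h^*(s_t)$ over $T_0<t\le T$, and use~\eqref{eq:martingale} and $H+1\le2\Psi$. This yields
\begin{equation}\label{eq:general}
\Delta(T)\le T_0+O\Big(\ell_T^4\sqrt{S_TA\V_T}+\ell_T^{12}\Psi\Big),
\end{equation}
which also holds when $T_0=T$.

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $c$ be given by~\eqref{eq:parameters}. In each phase $N\le\min\{\bar SA,2^L\}$, so $cN\le\sqrt{2^LN}$. Hence $\Psi\le\sqrt{2S_TAT}$. A phase with $c<H$ ends before time $2^L$, and $2^L<H^2\bar SA\le2H^2S_TA$. Hence $T_0\le2H^2S_TA$. The first two claims are now~\eqref{eq:general} and~\eqref{eq:totalvariance}. If $T\ge H$, then $\V_T\lesssim(H+1)T\ell_T$, which gives the last claim. If $T<H$, it follows from $\Delta(T)\le T\le\sqrt{HT}$.
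\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:known}]
Here $T_0=0$ and $\Psi\le cS_TA$, so~\eqref{eq:general} is the first claim. If $T\le cS_TA$, then $\Delta(T)\le T\le\sqrt{cS_TAT}$. Otherwise $cS_TA\le\sqrt{cS_TAT}$, and~\eqref{eq:totalvariance} gives $\V_T\lesssim cT\ell_T$ because $H\le c\le T$. The second claim follows in both cases.
\end{proof}

\end{document}
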